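\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sW}{\mathscr{W}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\mathrm{dist}}
\numberwithin{equation}{section}

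\title{Stochastic Volterra controls with state observation:\\ Reconstruction of the noise and nonlinear feedback strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal feedback strategies for stochastic Volterra integral equations use the forward state process, which is defined through the driving Brownian motion. In this paper, we ask whether observing the state is enough. We treat nonlinear equations with singular and non-convolution-type coefficients that are smooth in the state and the control. The diffusion coefficient consists of a principal part with a canonical kernel and a remainder that is smoother by an arbitrarily small order $\gamma>0$. We prove that, under any bounded step control, the past of the state and the control determines the Brownian motion as long as the principal part is non-degenerate. If small changes of the control can avoid degeneracy, then Lipschitz functions of finitely many past samples of the state approach the full-information value. In a linear-quadratic problem with two fractional kernels, linear functions of the past state do not. For general bounded controls and a non-degenerate principal part, the reconstruction holds when $\gamma>1/2$. Given unobserved initial randomness, it can fail for every $\gamma<1/2$.
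\end{abstract}

\noindent\textbf{Keywords:} Stochastic Volterra integral equation; state feedback; linear-quadratic control; canonical representation.

\noindent\textbf{2020 Mathematics Subject Classification:} 60H20; 93E20; 93B52; 60G35.

\section{Introduction}

A feedback strategy tells a controller what to do on the basis of what has been observed. Consider the controlled linear stochastic Volterra integral equation (SVIE)
\begin{equation}\label{eq_linear}
\begin{split}
X(t)=x(t)&+\int_0^t\{A(t,s)X(s)+B(t,s)u(s)+b(t,s)\}\dd s\\
&+\int_0^t\{C(t,s)X(s)+D(t,s)u(s)+\sigma(t,s)\}\dd W(s)
\end{split}
\end{equation}
with the quadratic cost functional
\begin{equation}\label{eq_cost}
J(u)=\bE\Bigl[\int_0^T\{\langle QX,X\rangle+2\langle SX,u\rangle+\langle Ru,u\rangle+2\langle q,X\rangle+2\langle\rho,u\rangle\}\dd t\Bigr].
\end{equation}
The value $V$ of this linear-quadratic (LQ) problem is the infimum of $J$ over all square-integrable controls adapted to the Brownian motion $W$. For stochastic differential equations with deterministic data, it is classical that nothing is lost if the controller sees $X$ instead of $W$ (see \cite{Kr80}). In the uniformly convex LQ case, an affine function of $X(t)$ is then optimal.

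For SVIEs, Hamaguchi and Wang \cite{HaWa1,HaWa2} solved the uniformly convex problem by means of a Riccati--Volterra equation. The optimal control has the \emph{causal feedback} form
\begin{equation}\label{eq_causal}
\hat u(t)=\hat\Xi(t)X(t)+\int_t^T\hat\Gamma(\theta,t)\Theta(\theta,t)\dd\theta+\hat v(t).
\end{equation}
The \emph{forward state} $\Theta(\theta,t)$ is the right-hand side of \eqref{eq_linear} at time $\theta$, with both integrals stopped at time $t$. The same process is the state variable of Viens and Zhang \cite{ViZh19} and of Wang, Yong and Zhou \cite{WaYoZh22}. The Markovian lift plays this role in Abi Jaber, Miller and Pham \cite{AbMiPh21}. The forward state is usually regarded as a functional of the past of $X$ and $u$; see the introduction of \cite{HaWa2} and \cite[Remark 2.5]{WaYoZh22}. Its definition, however, contains an integral with respect to $W$. Whether $V$ is available to a controller who observes only the state is therefore a separate question.

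Two cases are well understood. Suppose first that all noise terms share one convolution kernel having a resolvent of the first kind. Then the kernel can be removed by a linear operation, as in \cite{AbLaPu19}. Suppose next that the noise is additive. Then the question is that of canonical representations of Gaussian processes, which goes back to L\'evy \cite{Le56} and Hida \cite{Hi60} (see \cite{JiLi25} for a recent treatment), and the answer can be negative. We know of no earlier result for multiplicative noise entering through different singular kernels.

The aim of this paper is to answer the question in that situation, for nonlinear SVIEs. We assume that the coefficients are deterministic and smooth in the state and the control. We also assume that the diffusion coefficient has a principal part $K(t,s)a(s,X(s),u(s))$ with a canonical kernel $K$, and a remainder that is smoother by some order $\gamma>0$ (Assumption \ref{assum}). Our results are as follows.
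\begin{itemize}
\item[(i)] Under any bounded step control, $W$ and $\Theta$ are functionals of the past of $X$ and $u$, as long as $a$ stays non-degenerate. In particular, the solution of an uncontrolled non-degenerate equation generates the Brownian filtration. See Theorem \ref{theo_reconstruction}.
\item[(ii)] Suppose that degeneracy of $a$ can always be avoided by a small change of the control. Then every square-integrable control adapted to $W$ is a limit of outcomes of Lipschitz strategies using finitely many past samples of $X$. Hence such strategies approach the value given by the Riccati--Volterra equation. The last statement can fail if $a$ vanishes at a single instant. See Theorem \ref{theo_density}, Corollary \ref{cor_LQ} and Proposition \ref{prop_Levy}.
\item[(iii)] The strategies in (ii) must be nonlinear in general. In a scalar LQ problem with any two distinct fractional kernels, linear strategies stay bounded away from $V$. See Theorem \ref{theo_linear}.
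\item[(iv)] If $\gamma>1/2$ and $a$ is everywhere non-degenerate, (i) extends to all bounded controls. For every $\gamma<1/2$ this extension is false, already for a linear equation with $a=1$, when the control may use unobserved initial randomness. See Theorem \ref{theo_threshold}.
\end{itemize}
Result (iii) recalls Witsenhausen's counterexample \cite{Wi68}, but here there is one controller, with perfect recall, who observes the whole state without error. We do not claim that the infimum in (ii) is attained, and our strategies depend on the free term $x$.

To explain the difficulty, put $k_\alpha(t)=t^{\alpha-1}/\Gamma(\alpha)$ and consider
\[
X=k_{H+1/2}*\dot W+k_{H'+1/2}*(X\dot W),\qquad 0<H<H'\leq1/2.
\]
After removing the first kernel, one observes $\dot W+k_\gamma*(X\dot W)$ with $\gamma=H'-H$. Solving for $\dot W$ path by path requires the product of $X$, of regularity below $H$, with a distribution of regularity below $\gamma-1/2$. Such products need renormalization, as in \cite{BaFrGaMaSt20}. Our key observation is that the quadratic variations of the relevant martingales are themselves observed. Their Hermite polynomials therefore form an observed and correctly renormalized copy of each Wiener chaos. On a time window of length $h$, a finite Neumann series inverts this copy up to any power of $h$. A fractional Gronwall inequality then joins the windows.

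Section \ref{sec_problem} formulates the problem, and Section \ref{sec_prelim} contains preliminary results. Sections \ref{sec_reconstruction}, \ref{sec_value}, \ref{sec_linear} and \ref{sec_threshold} prove (i), (ii), (iii) and (iv), respectively.

\subsection*{Notation}
We fix $T\in(0,\infty)$ and a filtration $\bF=(\cF_t)$ satisfying the usual conditions. $W$ is an $m$-dimensional $\bF$-Brownian motion with augmented natural filtration $\bF^W$. All $\sigma$-fields are completed. A \emph{control} is an $\bR^\ell$-valued progressively measurable process, and states take values in $\bR^d$. For a matrix $M$, we put $\varsigma(M)=\min_{|\xi|=1}|M\xi|$. For a random vector $F$, we put $\dist(F;\cG)=\bE[|F-\bE[F|\cG]|^2]^{1/2}$. The letter $c$ denotes positive constants that may change from line to line.

\section{Stochastic Volterra control problems with state observation}\label{sec_problem}

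We study the controlled SVIE
\begin{equation}\label{eq_state}
X(t)=x(t)+\int_0^tL(t,s)f(s,X(s),u(s))\dd s+\int_0^t\Sigma(t,s,X(s),u(s))\dd W(s),
\end{equation}
where
\begin{equation}\label{eq_factor}
\Sigma(t,s,y,v)=K(t,s)a(s,y,v)+\int_s^tK(t,r)\kappa(r,s,y,v)\dd r.
\end{equation}
Here $K$ takes values in $\bR^{d\times d}$, $a$ and $\kappa$ take values in $\bR^{d\times m}$, and $L$ and $f$ have compatible sizes.

\begin{assum}\label{assum}
The coefficients are deterministic and measurable, and $x$ and $a$ are continuous. There are $\delta\in(0,1/2)$ and $\gamma\in[\delta,1]$ such that the following hold.
\begin{itemize}
\item $K(t,s)$ and $L(t,s)$ vanish for $s\geq t$, and
\[
\|K(t,\cdot)-K(t',\cdot)\|_{L^2(0,T)}+\|L(t,\cdot)-L(t',\cdot)\|_{L^1(0,T)}\leq c|t-t'|^\delta.
\]
\item $K$ is \emph{canonical}: if $g\in L^2(0,t;\bR^d)$ and $\int_0^{t'}K(t',s)g(s)\dd s=0$ for all $t'\leq t$, then $g=0$.
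\item The functions $f$, $a$ and $(r-s)^{1-\gamma}\kappa$ are smooth in $(y,v)$. Their values at $(y,v)=(0,0)$ are bounded, and so is each of their $(y,v)$-derivatives of positive order.
\end{itemize}
\end{assum}

Assumption \ref{assum} is in force throughout.

\begin{rem}
By Titchmarsh's convolution theorem, a scalar convolution kernel is canonical unless it vanishes a.e.\ near zero. The following are two examples of \eqref{eq_factor}.

If $\Sigma=\sum_{i=0}^nk_{H_i+1/2}(t-s)\sigma_i(s,y,v)$ with $0<H_0<\dots<H_n<1$, take $K=k_{H_0+1/2}$, $a=\sigma_0$ and $\kappa=\sum_{i\geq1}k_{H_i-H_0}(r-s)\sigma_i$. Then $\gamma=H_1-H_0$.

If $\Sigma=(t-s)^{H-1/2}\phi(t,s,y,v)$ with $0<H<1/2$, and $\partial_t\phi$ obeys the bounds required of $\kappa$, take $K=(t-s)^{H-1/2}$, $a=\phi(s,s,y,v)$ and
\[
\kappa=\frac{\cos\pi H}{\pi}\int_0^1\Bigl(\frac{\theta}{1-\theta}\Bigr)^{H+1/2}\partial_t\phi(s+\theta(r-s),s,y,v)\dd\theta.
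\]
\end{rem}

Assumption \ref{assum} gives
\begin{equation}\label{eq_small}
\|K(t,\cdot)\|_{L^2(t-h,t)}+\|L(t,\cdot)\|_{L^1(t-h,t)}\leq ch^\delta.
\end{equation}
By Young's inequality, the same $L^2$-bound holds for the Lipschitz constant of $\Sigma(t,s,\cdot)$. Picard iteration on short intervals and Kolmogorov's criterion thus give a unique continuous solution of \eqref{eq_state} for each bounded control. They also give the following standard properties.
\begin{itemize}
\item \emph{Tightness.} For controls bounded by a fixed constant, the moments of $X(t)$ are uniformly bounded and the laws of $X$ are tight in $C([0,T];\bR^d)$.
\item \emph{Stability.} $\sup_{s\leq t}\bE[|X(s)-X'(s)|^2]\leq c\sup_{s<t}\bE[|u(s)-u'(s)|^2]$.
\item \emph{Locality.} If the coefficients and controls of two equations agree along one of the solutions before a stopping time, then the solutions agree up to that time.
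\end{itemize}
The forward state $\Theta(\theta,t)$, $t\leq\theta\leq T$, is the right-hand side of \eqref{eq_state} at time $\theta$ with the integrals taken over $(0,t)$. The information of the controller is
\[
\cG_t:=\sigma(X(s),u(s):s<t).
\]

\begin{defi}
Let $0=s_0<\dots<s_n=T$ be a deterministic partition, and let $U\subset\bR^\ell$ be non-empty, closed and convex.
\begin{itemize}
\item A \emph{step control} equals a bounded $\cF_{s_j}$-measurable random variable $u_j$ on each $[s_j,s_{j+1})$.
\item A \emph{state-history strategy} is a family of bounded Borel maps $\varphi_j:C([0,s_j];\bR^d)\to U$. Its \emph{outcome} is the step control defined recursively by $u_j=\varphi_j(X|_{[0,s_j]})$.
\item Such a strategy is \emph{sampled} if each $\varphi_j$ is a Lipschitz function of finitely many values of the path.
\end{itemize}
\end{defi}

The closed-loop system of a state-history strategy is solved interval by interval, so it has a unique strong solution.

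\section{Preliminaries}\label{sec_prelim}

\subsection{Removal of the principal kernel}

Fix a bounded control, and write $f_s,a_s,\kappa_{r,s}$ for the coefficients evaluated at $(X(s),u(s))$. For $g\in L^2(0,T;\bR^d)$, define
\[
(\cT g)(s):=a_s^\top g(s)+\int_s^T\kappa_{r,s}^\top g(r)\dd r,\qquad Y(g):=\int_0^T\langle(\cT g)(s),\mathrm{d}W(s)\rangle.
\]
By Young's inequality, $Y$ is bounded from $L^2(0,T;\bR^d)$ to $L^2(\Omega)$. We apply it to matrices column by column. We also define the \emph{memory term}
\[
\mu_t(r):=\int_0^t\kappa_{r,s}\dd W(s),\qquad r>t.
\]

\begin{lemm}\label{lemm_Y}
If $g$ is supported in $[0,t]$, then $Y(g)$ is $\cG_t$-measurable. Furthermore,
\begin{equation}\label{eq_Theta}
\Theta(\theta,t)=x(\theta)+\int_0^tL(\theta,s)f_s\dd s+Y\bigl(K(\theta,\cdot)^\top1_{(0,t)}\bigr)+\int_t^\theta K(\theta,r)\mu_t(r)\dd r.
\end{equation}
\end{lemm}

\begin{proof}
For $t'\leq t$, \eqref{eq_factor} gives $Y(K(t',\cdot)^\top)=X(t')-x(t')-\int_0^{t'}L(t',s)f_s\dd s$, which is $\cG_t$-measurable. Since $K$ is canonical, the columns of $K(t',\cdot)^\top$, $t'\leq t$, span a dense subspace of $L^2(0,t;\bR^d)$. This proves the first claim. For \eqref{eq_Theta}, split the integral in \eqref{eq_factor} at $t$ and use the stochastic Fubini theorem. It applies because $\bE[|\mu_t(r)|^2]\leq c(r-t)^{2\delta-1}$.
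\end{proof}

Thus the only part of the forward state that is not directly observed is $\mu_t$.

\subsection{The optimal control of a scalar LQ problem}

The standing assumption of \cite{HaWa2} concerns \eqref{eq_linear}--\eqref{eq_cost} with $m=1$ and $\bF=\bF^W$. It consists of integrability conditions, which hold in particular for bounded weights and for bounded or square-integrable convolution kernels. Under it, $J$ is continuous on $L^2_\bF(0,T;\bR^\ell)$. If $J$ is uniformly convex, then the Riccati--Volterra equation has a strongly regular solution, and the unique optimal control is given by \eqref{eq_causal}; see \cite[Theorems 2.4, 5.3 and 6.5]{HaWa2}. Our two examples need the following special case.

\begin{lemm}\label{lemm_LQ}
Let $d=\ell=m=1$ and $\bF=\bF^W$. Under the standing assumption of \cite{HaWa2}, consider \eqref{eq_linear} with $x,A,b,D$ equal to zero, $B\geq0$, $\sigma$ deterministic, and
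\begin{equation}\label{eq_simple}
J(u)=\bE\Bigl[\int_0^T\{X(t)^2+u(t)^2\}\dd t\Bigr].
\end{equation}
The optimal control satisfies $J(u)-V\geq\|u-\hat u\|^2_{L^2_\bF}$ for all $u$. There are deterministic $G_t\in L^2(t,T)$ and $\hat v$ such that
\[
\hat u(t)=-\langle G_t,\hat\Theta(\cdot,t)\rangle+\hat v(t)\quad\text{for a.e.\ }t.
\]
Moreover, uniformly over non-negative $\psi\in L^2(t,T)$,
\begin{equation}\label{eq_angle}
\langle G_t,\psi\rangle\geq\langle B(\cdot,t),\psi\rangle-o(1)\|B(\cdot,t)\|\|\psi\|\quad\text{as }t\uparrow T.
\end{equation}
\end{lemm}

\begin{proof}
The first inequality follows by expanding $J$ at its minimizer. By \cite[Corollaries 5.4, 5.5 and 6.7]{HaWa2}, the feedback formula holds with $G_t=\cP^tB(\cdot,t)$, where
\[
(\cP^tg)(\theta)=P^{(1)}(\theta)g(\theta)+\int_t^TP^{(2)}(\theta,r,t)g(r)\dd r
\]
represents the value of the homogeneous problem. In particular, $\cP^t\geq0$. The Riccati--Volterra equation gives $P^{(1)}(t)=1+\langle\cP^tC(\cdot,t),C(\cdot,t)\rangle\geq1$. Also, $\sup_t|P^{(2)}(\cdot,\cdot,t)|$ is square-integrable by \cite[Remark 3.4]{HaWa2}. The Hilbert--Schmidt norm of the integral part of $\cP^t$ therefore tends to zero as $t\uparrow T$, which proves \eqref{eq_angle}.

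Finally, $\hat v(t)=-\int_t^TB(\theta,t)\eta(\theta,t)\dd\theta$, where $(\eta,\zeta)$ is the unique solution of the linear backward equation of \cite[Theorem 3.2]{HaWa2} with deterministic data. Solve that equation with the terms containing $\zeta$ deleted from the drift and the boundary condition, and let $\bar\eta$ be the expectation of the first component. Then $(\bar\eta,0)$ solves the original equation. Hence $\hat v$ is deterministic.
\end{proof}

\section{Reconstruction of the noise}\label{sec_reconstruction}

For a given control, put $\Omega_t:=\{\inf_{s<t}\varsigma(a_s)>0\}$. This section proves our first main result.

\begin{theo}\label{theo_reconstruction}
Let $u$ be a step control and $t\in(0,T]$. On the event $\Omega_t$, the path $W|_{[0,t]}$ and the variables $\Theta(\theta,t)$, $\theta\geq t$, coincide a.s.\ with $\cG_t$-measurable random elements. In particular, if there is no control and $a$ has rank $m$ everywhere, then $X$ and $W$ generate the same filtration.
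\end{theo}

We first treat bounded and uniformly non-degenerate coefficients.

\begin{prop}\label{prop_core}
Let $\cA\subset\cF_0$ be a $\sigma$-field. Consider \eqref{eq_state} without control, and allow $x,f,a,\kappa$ to be $\cA$-measurable. Suppose that $f$, $a$, $(r-s)^{1-\delta}\kappa$, each of their $y$-derivatives, and $1/\varsigma(a)$ are bounded by deterministic constants. Then $W$ is adapted to $\cG_t:=\cA\vee\sigma(X(s):s\leq t)$.
\end{prop}

Until its proof is complete, we work in the setting of this proposition. Lemma \ref{lemm_Y} holds there without change. Fix an integer $N>1/(2\delta)$ and a window $I=[t,t+h]\subset[0,T]$ with $h\leq1$. Constants may depend on $N$, on polynomial degrees and on the exponent $p\geq2$, but never on $t$ or $h$. We write
\[
\|F\|_p:=\bE[|F|^p|\cF_t]^{1/p}.
\]
The Burkholder--Davis--Gundy and Minkowski inequalities give
\begin{equation}\label{eq_BDG}
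\Bigl\|\int_IF(s)\dd W(s)\Bigr\|_p\leq c\Bigl(\int_I\|F(s)\|_p^2\dd s\Bigr)^{1/2}.
\end{equation}
On $I$, define
\[
\hat\mu:=\bE[\mu_t|\cG_t],\qquad\beta:=\mu_t-\hat\mu,\qquad e:=\|\beta\|_{L^2(I)}.
\]
The error $e$ is $\cF_t$-measurable. Since $\bE[|\mu_t(r)|^p]^{1/p}\leq c(r-t)^{\delta-1/2}$, we have
\begin{equation}\label{eq_e}
\bE[e^p]\leq ch^{p\delta}.
\end{equation}

Let $\cH=L^2(I;\bR^m)$, and let $I_k$ be the $k$-fold Wiener integral over $I$. We denote by $\sW_n$ the set of \emph{Wiener polynomials}
\[
F=\sum_{k=0}^nI_k(\phi_k),
\]
where $\phi_k$ is a $\cG_t$-measurable random element of the symmetric tensor power $\cH^{\odot k}$. The increments of $W$ on $I$ are independent of $\cF_t$, so $\|F\|_2^2=\sum_kk!\|\phi_k\|^2$. The product formula \cite[Section 1.1]{Nu06} gives $\sW_n\sW_{n'}\subset\sW_{n+n'}$. Lebesgue integration preserves the degree, and It\^o integration raises it by one. For vectors and matrices, membership in $\sW_n$ is understood entrywise.

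\begin{lemm}\label{lemm_Taylor}
There are a $\cG_t$-measurable function $\xi$ on $I$ and an adapted process $Z$ with values in $\sW_n$, where $n$ depends only on $N$, such that
\[
\|Z(s)\|_p\leq ch^\delta,\qquad\|X(s)-\xi(s)-Z(s)\|_p\leq c(e+h^{N\delta}),\qquad s\in I.
\]
Let $\phi$ be an $\cA$-measurable smooth function on $\bR^d$ whose derivatives of orders $0,\dots,N$ are bounded by $w$. Then the Wiener polynomial $\phi^\sharp(s):=\sum_{|\nu|<N}\partial^\nu\phi(\xi(s))Z(s)^\nu/\nu!$ satisfies
\begin{equation}\label{eq_Taylor}
\|\phi(X(s))-\phi^\sharp(s)\|_p\leq cw(e+h^{N\delta}),\qquad\|\phi^\sharp(s)-\phi(\xi(s))\|_p\leq cwh^\delta.
\end{equation}
\end{lemm}

\begin{proof}
Let $\xi(\theta)$ be the right-hand side of \eqref{eq_Theta} with $\mu_t$ replaced by $\hat\mu$. It is $\cG_t$-measurable, and
\[
X(s)-\xi(s)=\int_t^sK(s,r)\beta(r)\dd r+\int_t^sL(s,r)f(r,X(r))\dd r+\int_t^s\Sigma(s,r,X(r))\dd W(r).
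\]
The first term on the right is bounded by $ce$. Put $Z_0=0$. Define $Z_{k+1}(s)$ as the sum of the last two terms, with $f(r,\cdot)$ and $\Sigma(s,r,\cdot)$ replaced by their Taylor polynomials of degree $N-1$ at $\xi(r)$, evaluated at $\xi(r)+Z_k(r)$. Each $Z_k$ is a Wiener polynomial of bounded degree.

Every $y$-derivative of $\Sigma(s,r,\cdot)$ is bounded by a deterministic function of $r$ with $L^2(t,s)$-norm at most $ch^\delta$. By \eqref{eq_small}, \eqref{eq_BDG} and induction, $\|Z_k(s)\|_p\leq ch^\delta$ for all $p$. Taylor's theorem gives
\begin{equation}\label{eq_remainder}
\Bigl|\phi(X)-\sum_{|\nu|<N}\partial^\nu\phi(\xi)\frac{z^\nu}{\nu!}\Bigr|\leq cw(|X-\xi-z|+|z|^N).
\end{equation}
Hence a bound $\|X-\xi-Z_k\|_p\leq\Delta$ on $I$ implies
\[
\|X-\xi-Z_{k+1}\|_p\leq ce+ch^\delta(\Delta+h^{N\delta}).
\]
For $k=0$ we can take $\Delta=c(e+h^\delta)$. So $Z:=Z_N$ has the required properties, and \eqref{eq_Taylor} follows from \eqref{eq_remainder} and the bound on $Z$.
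\end{proof}

By an \emph{adapted operator} we mean a map
\[
(\cS g)(s)=\alpha_0(s)g(s)+\int_s^{t+h}\alpha_1(r,s)g(r)\dd r,\qquad g\in\cH,\ s\in I,
\]
whose $m\times m$ coefficients are progressively measurable in $s$. Given an $\cF_t$-measurable $\ep\geq0$, we say that $\cS$ has \emph{size} $\ep$ if, for every $p$,
\[
\|\alpha_0(s)\|_p\leq c\ep,\qquad\|\alpha_1(r,s)\|_p\leq c\ep h^{-\delta}(r-s)^{\delta-1}.
\]

\begin{lemm}\label{lemm_iterated}
Let $\cS_1,\dots,\cS_k$ have sizes $\ep_1,\dots,\ep_k$. The iterated It\^o integral
\[
\cJ(g_1\otimes\dots\otimes g_k;\cS_1,\dots,\cS_k):=\int_{t<s_1<\dots<s_k<t+h}\ \prod_{i=1}^k\langle(\cS_ig_i)(s_i),\mathrm{d}W(s_i)\rangle
\]
extends linearly to all $\cF_t$-measurable $\phi$ with values in $\cH^{\otimes k}$, and
\[
\|\cJ(\phi;\cS_1,\dots,\cS_k)\|_p\leq c\,\ep_1\cdots\ep_k\|\phi\|.
\]
\end{lemm}

\begin{proof}
By density, it suffices to treat deterministic finite sums of tensor products. We use induction on $k$, simultaneously for all $p$ and all upper limits of integration. The case $k=0$ is trivial. Let $F(s,r)\in\bR^m$ be the $(k-1)$-fold integral of $\phi(\cdot,r)$ with upper limit $s$. The integrand of the last integration is
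\[
\alpha_0(s)F(s,s)+\int_s^{t+h}\alpha_1(r,s)F(s,r)\dd r,
\]
where $\alpha_0,\alpha_1$ are the coefficients of $\cS_k$. By H\"older's inequality and the induction hypothesis with exponent $2p$, its norm $\|\cdot\|_p$ is at most
\[
c\,\ep_1\cdots\ep_k\Bigl(\|\phi(\cdot,s)\|+\int_s^{t+h}h^{-\delta}(r-s)^{\delta-1}\|\phi(\cdot,r)\|\dd r\Bigr).
\]
Since $\int_0^hh^{-\delta}r^{\delta-1}\dd r=1/\delta$, Young's inequality and \eqref{eq_BDG} give the claim.
\end{proof}

The next lemma is the central step.

\begin{lemm}\label{lemm_inversion}
Let $F\in\sW_n$ satisfy $\|F\|_2\leq w$ for a constant $w$. Then
\[
\dist(F;\cG_{t+h})\leq cw\bigl(\bE[e^2]^{1/2}+h^{N\delta}\bigr).
\]
\end{lemm}

\begin{proof}
\underline{Step 1: Two adapted operators.} Put $\bar a(s)=a(s,\xi(s))$ and $M=\bar a(\bar a^\top\bar a)^{-1}$. Then $M$ is bounded and $\cG_t$-measurable, and $\bar a^\top M$ is the identity matrix. Let $\cS g:=\cT(Mg)|_I$. This is the adapted operator with coefficients $a_s^\top M(s)$ and $\kappa_{r,s}^\top M(r)$. Let $\cS^\sharp$ be obtained by replacing $a_s$ and $\kappa_{r,s}$ with their polynomial approximations from Lemma \ref{lemm_Taylor}. By \eqref{eq_Taylor}, the operators $\cS$ and $\cS^\sharp$ have size $1$, and
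\begin{equation}\label{eq_sizes}
\cS^\sharp-\mathrm{Id}\ \text{has size}\ h^\delta,\qquad\cS-\cS^\sharp\ \text{has size}\ e+h^{N\delta}.
\end{equation}

\underline{Step 2: An observed copy of the Wiener chaos.} For deterministic $\tilde g\in L^2(I;\bR^d)$, the stochastic Fubini theorem gives
\[
Y(\tilde g)-\langle\hat\mu,\tilde g\rangle=\langle\beta,\tilde g\rangle+\int_I\langle\cT\tilde g,\mathrm{d}W\rangle.
\]
By Lemma \ref{lemm_Y}, the right-hand side is $\cG_{t+h}$-measurable. By approximation with simple random elements, this remains true for $\cG_t$-measurable $\tilde g$. Thus, for $g\in\cH$,
\[
z(g):=\langle M^\top\beta,g\rangle+\int_I\langle\cS g,\mathrm{d}W\rangle
\]
is $\cG_{t+h}$-measurable. So is the quadratic variation $\|\cS g\|_\cH^2$, because the coefficients of $\cS$ are determined by $\cG_t$ and $X|_I$.

Define Hermite polynomials by $\exp(\lambda z-\lambda^2\tau/2)=\sum_k\mathrm{He}_k(z,\tau)\lambda^k/k!$. For a continuous local martingale starting at zero, $\mathrm{He}_i$ of the martingale and its quadratic variation is $i!$ times its $i$-fold iterated integral \cite[Chapter IV, Section 3]{ReYo99}. The generating function then yields
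\begin{equation}\label{eq_Hermite}
\mathrm{He}_k\bigl(z(g),\|\cS g\|_\cH^2\bigr)=\sum_{i=0}^k\frac{k!}{(k-i)!}\langle M^\top\beta,g\rangle^{k-i}\cJ(g^{\otimes i};\cS,\dots,\cS).
\end{equation}
For $\phi\in\cH^{\odot k}$, let $\phi^{(i)}\in\cH^{\odot i}$ be its contraction with $(M^\top\beta)^{\otimes(k-i)}$. Then $\|\phi^{(i)}\|\leq ce^{k-i}\|\phi\|$. Define linear maps on Wiener polynomials by
\[
\Lambda I_k(\phi):=\sum_{i=0}^k\frac{k!}{(k-i)!}\cJ(\phi^{(i)};\cS,\dots,\cS),\qquad\Lambda^\sharp I_k(\phi):=k!\,\cJ(\phi;\cS^\sharp,\dots,\cS^\sharp).
\]
The tensors $g^{\otimes k}$ span a dense subspace of $\cH^{\odot k}$. By \eqref{eq_Hermite} and Lemma \ref{lemm_iterated}, $\Lambda I_k(\phi)$ is therefore $\cG_{t+h}$-measurable for deterministic $\phi$. By approximation, the same holds for $\cG_t$-measurable $\phi$. On the other hand, $\Lambda^\sharp$ maps $\sW_n$ into some $\sW_{n'}$, with $n'$ depending only on $n$ and $N$.

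\underline{Step 3: A finite Neumann series.} Recall that $I_k(\phi)=k!\,\cJ(\phi;\mathrm{Id},\dots,\mathrm{Id})$. Change the operators one at a time, and use \eqref{eq_sizes} and Lemma \ref{lemm_iterated}. For $F'\in\sW_n$ with $n\geq1$, this gives
\[
\|F'-\Lambda^\sharp F'\|_2\leq ch^\delta\|F'\|_2,\qquad\|\Lambda F'-\Lambda^\sharp F'\|_2\leq c(e+e^n+h^{N\delta})\|F'\|_2.
\]
Put $F_0=F$ and $F_{j+1}=F_j-\Lambda^\sharp F_j$. Then $F_0,\dots,F_N$ belong to $\sW_{\bar n}$ for some $\bar n\geq N$ depending only on $n$ and $N$. Moreover, $\|F_j\|_2\leq cwh^{j\delta}$ and
\[
F-\sum_{j<N}\Lambda F_j=F_N+\sum_{j<N}(\Lambda^\sharp-\Lambda)F_j.
\]
The sum on the left is $\cG_{t+h}$-measurable. The right-hand side has norm $\|\cdot\|_2$ at most $cw(e+e^{\bar n}+h^{N\delta})$. Since $\bE[e^{2\bar n}]\leq ch^{2N\delta}$ by \eqref{eq_e}, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_core}]
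Let $\phi(s,y)$ be $\cA$-measurable, with $y$-derivatives of orders $0,\dots,N$ bounded by a deterministic function $w(s)$. Apply Lemma \ref{lemm_inversion} to $\int_I\phi^\sharp\dd W$ and use \eqref{eq_Taylor}. We obtain
\begin{equation}\label{eq_local}
\dist\Bigl(\int_I\phi(s,X(s))\dd W(s);\cG_{t+h}\Bigr)\leq c\|w\|_{L^2(I)}\bigl(\bE[e^2]^{1/2}+h^{N\delta}\bigr).
\end{equation}

Now fix $\tau\in(0,T]$ and divide $[0,\tau]$ into windows $I^j=[jh,(j+1)h]$. Let $\ep_j$ be the quantity $\bE[e^2]^{1/2}$ for the window $I^j$. Thus
\[
\ep_j^2=\int_{I^j}\dist(\mu_{jh}(r);\cG_{jh})^2\dd r,\qquad\mu_{jh}(r)=\sum_{i<j}\int_{I^i}\kappa_{r,s}\dd W(s).
\]
Since $\delta>0$, we have $\int_{I^j}\int_{I^i}(r-s)^{2\delta-2}\dd s\dd r\leq ch^{2\delta}(j-i)^{2\delta-2}$, also for $i=j-1$. Hence \eqref{eq_local} and Minkowski's inequality give
\[
\ep_j\leq c_1\sum_{i<j}h^\delta(j-i)^{\delta-1}(\ep_i+h^{N\delta}),
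\]
with $c_1$ independent of $h$. Choose $\lambda$ so large that
\[
c_1\sum_{k\geq1}h^\delta k^{\delta-1}\exp(-\lambda kh)\leq c_1\Gamma(\delta)\lambda^{-\delta}\leq\tfrac12.
\]
Then $\bar\ep:=\max_j\exp(-\lambda jh)\ep_j$ satisfies $\bar\ep\leq(\bar\ep+h^{N\delta})/2$. Therefore $\ep_j\leq ch^{N\delta}$ for all $j$.

Finally, apply \eqref{eq_local} with $\phi$ the identity matrix and sum over the $\tau/h$ windows:
\[
\dist(W(\tau);\cG_\tau)\leq ch^{N\delta-1/2}.
\]
The right-hand side tends to zero with $h$, so $W(\tau)$ is $\cG_\tau$-measurable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo_reconstruction}]
We may assume $m\leq d$, since otherwise $\Omega_t$ is empty. Fix $\ep\in(0,1)$ and a partition $0=\tau_0<\dots<\tau_n=t$ containing the switching times of $u$ before $t$. Let $\chi:\bR^d\to\bR^d$ be smooth and compactly supported, with $|\chi|\leq2\ep$ and $\chi(y)=y$ for $|y|\leq\ep$. Put $\cA_i=\sigma(W(s),X(s),u(s):s\leq\tau_i)$. Let $E_i\in\cA_i$ be the event that $|X(\tau_i)|\leq1/\ep$ and
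\[
\varsigma(a(s,y,u(\tau_i)))\geq\ep\quad\text{whenever }s\in[\tau_i,\tau_{i+1}]\text{ and }|y-X(\tau_i)|\leq2\ep.
\]

On $[\tau_i,\tau_{i+1}]$, let $X^i$ solve the equation with free term $\Theta(\cdot,\tau_i)$ and the following coefficients. On $E_i$, evaluate $f,a,\kappa$ at $(X(\tau_i)+\chi(y-X(\tau_i)),u(\tau_i))$. Off $E_i$, take $f=0$, $\kappa=0$ and a constant $a$ of rank $m$. The restriction of $K$ to this interval is canonical. So Proposition \ref{prop_core} applies with $\cA=\cA_i$, after a shift of time. It shows that $W|_{[0,\tau_{i+1}]}$ is a.s.\ a Borel function of $(W,X,u)|_{[0,\tau_i]}$ and $X^i$.

Let $E$ be the event that, for every $i$, $E_i$ occurs and $|X-X(\tau_i)|<\ep$ on $[\tau_i,\tau_{i+1}]$. By locality, $X^i=X$ on $E$. By induction on $i$, the path $W|_{[0,t]}$ coincides on $E$ with a $\cG_t$-measurable path.

By the continuity of $X$ and $a$, $\bP(\Omega_t\setminus E)$ is as small as we wish if we first take $\ep$ small and then take the partition fine. Choose a sequence of these constructions for which the probabilities are summable. By the Borel--Cantelli lemma, the corresponding $\cG_t$-measurable paths are eventually equal to $W|_{[0,t]}$ a.s.\ on $\Omega_t$. Their limit, set to zero where it does not exist, is the required random element.

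The claim for $\Theta(\theta,t)$ follows because it is a.s.\ a Borel function of $(W,X,u)|_{[0,t)}$. If $a$ has rank $m$ everywhere, then $\bP(\Omega_t)=1$ by continuity. This gives the last assertion.
\end{proof}

\section{State-history strategies and the value}\label{sec_value}

In this section and the next, $\bF=\bF^W$. Let $\cU$ be the set of $U$-valued controls in $L^2_\bF(0,T;\bR^\ell)$. We use the following condition:
\begin{equation}\label{eq_N}
\text{for every }(s,y),\text{ the set }\{v\in U:\operatorname{rank}a(s,y,v)=m\}\text{ is dense in }U.\tag{N}
\end{equation}

\begin{theo}\label{theo_density}
Under \eqref{eq_N}, the outcomes of sampled strategies are dense in $\cU$. Consequently, every continuous cost functional on $\cU$ has the same infimum over sampled strategies as over $\cU$.
\end{theo}

\begin{proof}
Step controls are dense in $\cU$. Fix one, say $u^0$ with $|u^0|\leq r_0$, and let $\ep\in(0,1)$.

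\underline{Step 1: Avoiding degeneracy.} By tightness, there is $r_1$ such that $\bP(\sup|X|>r_1)\leq\ep$ for all controls bounded by $r_0+1$. Consider the compact set of $(s,y,v)\in[0,T]\times\bR^d\times U$ with $|y|\leq r_1$ and $|v|\leq r_0$. By \eqref{eq_N} and a finite covering, there are $c_0>0$ and a Borel map $\pi$ from this set to $U$ such that
\[
|\pi(s,y,v)-v|<\ep,\qquad\varsigma(a(s,y,\pi(s,y,v)))\geq c_0.
\]
Put $\pi(s,y,v)=v$ for $|y|>r_1$. On a refinement $\{s_j\}$ of the partition of $u^0$, define a step control $u$ recursively by $u_j=\pi(s_j,X(s_j),u^0(s_j))$. Then $|u-u^0|\leq\ep$. By tightness and the local uniform continuity of $a$, we have $\bP(\Omega_T)\geq1-2\ep$ if the mesh is small enough.

\underline{Step 2: Closing the loop.} The variable $u_0$ is constant, and $u_j$ is a Borel function of $W|_{[0,s_j]}$. By Theorem \ref{theo_reconstruction}, $u_j$ coincides on $\Omega_T$ with a Borel function of $X|_{[0,s_j]}$ and $u_0,\dots,u_{j-1}$. By induction, $u_j=\varphi_j(X|_{[0,s_j]})$ a.s.\ on $\Omega_T$, for Borel maps $\varphi_j$ with values in $U':=\{v\in U:|v|\leq r_0+1\}$.

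Let $u'$ be the outcome of the strategy $(\varphi_j)$. Locality and induction on $j$ show that $u'=u$ a.s.\ on $\Omega_T$. Hence
\[
\|u'-u^0\|^2_{L^2_\bF}\leq T\bigl(\ep^2+2\ep(2r_0+1)^2\bigr).
\]

\underline{Step 3: Sampling.} We replace the maps $\varphi_j$ in decreasing order of $j$. Suppose that those with index larger than $j$ are already of sampled form. Bounded Lipschitz functions of finitely many coordinates are dense in $L^2$ of the law of $X|_{[0,s_j]}$. Approximate $\varphi_j$ by such functions and project their values onto the convex set $U'$. The earlier control values do not change, and the $j$-th one converges in $L^2(\Omega)$. By stability and the Lipschitz property, the later ones converge too. Thus each of the finitely many replacements changes the outcome as little as we wish.
\end{proof}

We return to the LQ problem. Equation \eqref{eq_linear} is \eqref{eq_state} with $L=(A,B,b)$, $f=(y^\top,v^\top,1)^\top$ and $\Sigma=Cy+Dv+\sigma$. The factorization \eqref{eq_factor} reads
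\[
(C,D,\sigma)(t,s)=K(t,s)(C_0,D_0,\sigma_0)(s)+\int_s^tK(t,r)(C_1,D_1,\sigma_1)(r,s)\dd r.
\]

\begin{cor}\label{cor_LQ}
Let $m=1$ and $U=\bR^\ell$. Let \eqref{eq_linear}--\eqref{eq_cost} satisfy Assumption \ref{assum} and the standing assumption of \cite{HaWa2}. Suppose that, for every $s\in[0,T]$, either $D_0(s)\neq0$ or $\sigma_0(s)$ is not in the range of $C_0(s)$. Then $V$ is the infimum of $J$ over sampled strategies. If $J$ is uniformly convex, the outcomes of every minimizing sequence of such strategies converge in $L^2_\bF$ to the control \eqref{eq_causal}.
\end{cor}

\begin{proof}
For each $(s,y)$, the affine map $v\mapsto C_0(s)y+D_0(s)v+\sigma_0(s)$ is not identically zero. So \eqref{eq_N} holds and Theorem \ref{theo_density} applies. Minimizing sequences of a uniformly convex functional converge to its minimizer.
\end{proof}

\begin{rem}
A fixed sampled strategy is Lipschitz. By stability, sufficiently small measurement errors in the samples change its outcome arbitrarily little. The equality of values therefore does not depend on observations of infinite precision.
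\end{rem}

Condition \eqref{eq_N} cannot be weakened to hold for almost every $s$. The example uses a non-canonical kernel of the type found by L\'evy \cite{Le56}.

\begin{prop}\label{prop_Levy}
Let $X(t)=\int_0^tu(s)\dd s+\int_0^t(2t-3s)\dd W(s)$, with the cost \eqref{eq_simple}. Assumption \ref{assum} holds with $K=1$, $a=-s$ and $\kappa=2$, so \eqref{eq_N} fails only at $s=0$. The infimum of $J$ over state-history strategies is strictly larger than $V$.
\end{prop}

\begin{proof}
Every outcome is adapted to the filtration $(\mathcal Z_t)$ of the Gaussian process $\int_0^t(2t-3s)\dd W(s)$. Suppose that the infimum equals $V$. By Lemma \ref{lemm_LQ}, $\hat u(t)$ and $\hat X(t)$ are then $\mathcal Z_t$-measurable for a.e.\ $t$. We have $\hat\Theta(\theta,t)=\hat X(t)+2(\theta-t)W(t)$, and \eqref{eq_angle} gives $\langle G_t,\cdot-t\rangle>0$ near $T$. The feedback formula thus makes $W(t)$ $\mathcal Z_t$-measurable for some $t>0$.

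However, $\int_0^r(2r-3s)s\dd s=0$ for all $r$. So $\int_0^ts\dd W(s)$ is independent of $\mathcal Z_t$, while it is correlated with $W(t)$. This is a contradiction.
\end{proof}

\section{Suboptimality of linear strategies}\label{sec_linear}

Let $0<H<H'<1$, $K=k_{H+1/2}$ and $\gamma=H'-H$. Consider the scalar equation
\begin{equation}\label{eq_two}
X(t)=\int_0^tK(t-s)\{u(s)\dd s+\mathrm{d}W(s)\}+\int_0^tk_{H'+1/2}(t-s)X(s)\dd W(s)
\end{equation}
with the cost \eqref{eq_simple}. We say that $u$ comes from a \emph{linear strategy} if, for some partition, $u=u_j$ on $[s_j,s_{j+1})$, where $u_j$ lies in the closed linear span in $L^2(\Omega)$ of $1$ and $\{X(r):r\leq s_j\}$.

\begin{theo}\label{theo_linear}
For \eqref{eq_two}, the infimum of $J$ over sampled strategies equals $V$. The infimum over linear strategies is strictly larger than $V$.
\end{theo}

\begin{proof}
Here $a=1$ and $\kappa=k_\gamma(r-s)y$, so the first claim follows from Corollary \ref{cor_LQ}. Suppose that controls $u_n$ come from linear strategies and $J(u_n)\to V$. Then $u_n\to\hat u$ in $L^2_\bF$. Since $K\in L^2(0,T)$, we also have $\sup_t\bE[|X_n(t)-\hat X(t)|^2]\to0$ and $\sup_t\bE[\hat X(t)^2]<\infty$.

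\underline{Step 1: The limit is linear in the observations.} Put $(k_\gamma^*g)(s)=\int_s^Tk_\gamma(r-s)g(r)\dd r$. The operators
\[
Y_n(g)=\int_0^T\{g(s)+X_n(s)(k_\gamma^*g)(s)\}\dd W(s)
\]
converge in norm to the corresponding operator $\hat Y$. The Volterra operator $g\mapsto\bE[\hat X]k_\gamma^*g$ is quasinilpotent, so
\[
\bE[\hat Y(g)^2]\geq\|g+\bE[\hat X]k_\gamma^*g\|^2\geq c\|g\|^2.
\]
Thus the $Y_n$ are uniformly bounded below for large $n$. The spaces $\cL^n_t:=\bR+Y_n(L^2(0,t))$ and $\hat\cL_t:=\bR+\hat Y(L^2(0,t))$ are therefore closed.

We have $X_n(t)=\int_0^tK(t-s)u_n(s)\dd s+Y_n(K(t-\cdot)1_{(0,t)})$. Induction over the partition gives $u_n(t)\in\cL^n_t$. Along a subsequence, $u_n(t)\to\hat u(t)$ in $L^2(\Omega)$ for a.e.\ $t$. For such $t$, write $u_n(t)=\bE[u_n(t)]+Y_n(g_n)$. The sequence $g_n$ is bounded, so $Y_n(g_n)-\hat Y(g_n)\to0$. Hence $\hat u(t)\in\hat\cL_t$.

\underline{Step 2: The gain on the memory term vanishes.} For $s<t<\theta$, put
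\[
\psi_{t,s}(\theta)=\int_t^\theta K(\theta-r)k_\gamma(r-s)\dd r,\qquad\Phi(t,s)=\langle G_t,\psi_{t,s}\rangle.
\]
Formula \eqref{eq_Theta} remains valid for $\hat u$, because $\hat X$ has bounded second moments. By Step 1, all its terms except the last belong to $\hat\cL_t$. Lemma \ref{lemm_LQ} then gives $\int_0^t\Phi(t,s)\hat X(s)\dd W(s)\in\hat\cL_t$ for a.e.\ $t$. For such $t$, there is $g\in L^2(0,t)$ with
\begin{equation}\label{eq_match}
\{\Phi(t,s)-(k_\gamma^*g)(s)\}\hat X(s)=g(s)\quad\text{a.s., for a.e.\ }s<t.
\end{equation}

For $s>0$, the variable $\hat X(s)$ is not constant. Indeed, consider $\hat X(s)-\bE[\hat X(s)|\cF_{s-h}]$ as $h\to0$. The additive noise contributes a term of $L^2$-norm $ch^H$, the multiplicative noise contributes $O(h^{H'})$, and the control contributes $o(h^H)$. So the braces and the right-hand side of \eqref{eq_match} both vanish. Hence $g=0$ and $\Phi(t,\cdot)=0$ a.e.

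\underline{Step 3: Contradiction.} Let $\tau=T-t<T/3$ and $s\in(t-2\tau,t-\tau)$. For $r\in(t,T)$ we have $r-s\in(\tau,3\tau)$. Thus $\psi_{t,s}(\theta)$ lies between two constant multiples of $\tau^{\gamma-1}(\theta-t)^{H+1/2}$. By scaling,
\[
\langle K(\cdot-t),\psi_{t,s}\rangle\geq c\|K(\cdot-t)\|\|\psi_{t,s}\|
\]
with $c$ independent of $t$ and $s$. By \eqref{eq_angle}, $\Phi(t,s)>0$ for all these $s$ when $t$ is close to $T$. This contradicts Step 2.
\end{proof}

\section{General controls and the threshold $\gamma=1/2$}\label{sec_threshold}

Finally, we show that the restriction to step controls in Theorem \ref{theo_reconstruction} cannot simply be dropped. In part (ii), information is lost through an infinite regress, as in Tsirelson's example \cite{Ts75}. Here the regress runs over scales, and the control itself is observed. An atomless initial $\sigma$-field occurs in the setting of \cite{HaWa2} whenever the initial time is positive.

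\begin{theo}\label{theo_threshold}
\begin{itemize}
\item[(i)] Let $\gamma>1/2$, and let $a$ have rank $m$ everywhere. Then $W|_{[0,t]}$ is $\cG_t$-measurable for every bounded control and every $t$.
\item[(ii)] Let $\gamma\in(0,1/2)$, $d=\ell=m=T=1$, and let $\cF_0$ be atomless. There are a deterministic kernel with $0\leq D_1(r,s)\leq(r-s)^{\gamma-1}$ and a control with $|u|\leq1$ such that, for
\[
X(t)=W(t)+\int_0^t\Bigl(\int_s^tD_1(r,s)\dd r\Bigr)u(s)\dd W(s),
\]
neither $\Theta(1,1/2)$ nor $W|_{[0,1/2]}$ is $\cG_{1/2}$-measurable.
\end{itemize}
\end{theo}

\begin{proof}[Proof of (i)]
Since $\gamma>1/2$, the process $\mu(r)=\int_0^r\kappa_{r,s}\dd W(s)$ is well defined. By Lemma \ref{lemm_Y} with $g$ an indicator function, the semimartingale $\int_0^ta_s\dd W(s)+\int_0^t\mu(s)\dd s$ is adapted to $(\cG_t)$. Integrate against it the left inverse $a_s^\dagger=(a_s^\top a_s)^{-1}a_s^\top$, which has bounded paths. This shows that $\tilde W=W+\int_0^\cdot a_s^\dagger\mu(s)\dd s$ is adapted to $(\cG_t)$. Now
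\[
\mu(r)+\int_0^r\kappa_{r,s}a_s^\dagger\mu(s)\dd s=\int_0^r\kappa_{r,s}\dd\tilde W(s)
\]
is a pathwise linear Volterra equation whose kernel and right-hand side are observed. Its Neumann series shows that $\mu$, and hence $W$, is adapted to $(\cG_t)$.
\end{proof}

\begin{proof}[Proof of (ii)]
\underline{Step 1: The kernel.} Consider a rooted tree in which each node of level $k$ has $n_k$ children. The root $o$ carries the interval $[0,1]$. A node $\nu$ of level $k$ carries an interval of length $l_k$. We call its right half $I_\nu$ and divide its left half equally among the children. Thus $l_{k+1}=l_k/(2n_k)$, and the $I_\nu$ partition $[0,1]$ up to a null set.

Put $D_1(r,s)=l_k^{\gamma-1}$ if $r\in I_\nu$ and $s\in I_i$, where $\nu$ has level $k$ and $i$ is a child of $\nu$. Put $D_1=0$ otherwise. The required bound holds because $r-s\leq l_k$.

The control will equal a sign $\zeta_\nu$ on $I_\nu$, with $\zeta_o=1$. Define
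\[
w_\nu=|I_\nu|^{-1/2}\int_{I_\nu}\mathrm{d}W,\qquad z_\nu=n_k^{-1/2}\sum_{i\text{ child of }\nu}\zeta_iw_i.
\]
On $I_\nu$ we have $\mathrm{d}X=\mathrm{d}W+\frac12l_k^{\gamma-1/2}z_\nu\dd t$. The normalized increment of $X$ over $I_\nu$ is therefore
\[
y_\nu=w_\nu+\ep_kz_\nu,\qquad\ep_k=l_k^\gamma/\sqrt8.
\]
Moreover, $X(t)$ is the $L^2$-convergent sum of its increments over the sets $I_\nu\cap[0,t]$. Hence $\cG_{1/2}$ is contained in the $\sigma$-field generated by the Brownian bridges of $W$ on the $I_\nu$ and by the families
\[
O_\nu:=(\zeta_i,y_i)_{i\text{ child of }\nu}.
\]
Since $\Theta(1,1/2)=X(1/2)+z_o/4$, it suffices to hide $z_o$.

\underline{Step 2: The control.} Take independent $\cF_0$-measurable variables $\eta_\nu$ and $\lambda_\nu$. Here $\eta_\nu$ is standard normal, and $\lambda_\nu$ is uniform on $[0,A_k]$ when $\nu$ has level $k$. Put $c_*=\sqrt{2/\pi}$. For each child $i$ of $\nu$, require
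\begin{equation}\label{eq_signs}
\zeta_i=\operatorname{sign}g_i,\qquad g_i=\vartheta_\nu z_i+\sqrt{1-\vartheta_\nu^2}\,\eta_i,\qquad\vartheta_\nu=\frac{\lambda_\nu}{c_*\ep_{k+1}\sqrt{n_k}}.
\end{equation}
We have $\vartheta_\nu\leq\bar\vartheta_k:=cA_kl_k^{-\gamma}n_k^{\gamma-1/2}$. As $\gamma<1/2$, we can choose $n_k$ after $A_k$ so that $4\bar\vartheta_k\leq\exp(-4^k)$.

To solve this recursion, set $z_\nu=0$ at level $N$ and compute upwards. Let $\Delta_k\leq2$ be the $L^2$-distance at level $k$ between the results for $N$ and for some $N'>N$. Integrating over $\eta_i$ gives
\[
\Delta_k^2=4\bP(\zeta_i\neq\zeta_i')\leq2\bar\vartheta_k\Delta_{k+1}.
\]
Hence $\Delta_k\leq(4\bar\vartheta_{N-1})^{2^{k-N}}\to0$ as $N\to\infty$, and the limits solve \eqref{eq_signs}.

The variable $z_\nu$ is standard normal. It depends only on $\lambda_\nu$ and on the variables $(w,\eta,\lambda)$ of the strict descendants of $\nu$. In particular, $\zeta_\nu$ is known at the left endpoint of $I_\nu$, so $u$ is a control.

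\underline{Step 3: One node.} We claim that the law of $(z_\nu,O_\nu)$ is within total variation distance
\begin{equation}\label{eq_TV}
c\bigl(\bar\vartheta_k+A_k^2n_k^{-1/2}+A_k^{-1}\bigr)
\end{equation}
of a product law whose first factor is standard normal. Write $n,\ep,\vartheta,\lambda$ for $n_k,\ep_{k+1},\vartheta_\nu,\lambda_\nu$.

Given $\lambda$, we have $z_i=\vartheta g_i+\sqrt{1-\vartheta^2}g_i'$ with independent standard normal $g_i,g_i'$. Then
\[
\tilde y_i:=\zeta_iy_i=\zeta_iw_i+\ep\sqrt{1-\vartheta^2}\,\zeta_ig_i'+\ep\vartheta|g_i|.
\]
The signs are independent of $(z_\nu,\tilde y)$ and can be ignored. Decompose $\tilde y\in\bR^n$ into its coordinate $\bar y$ along $n^{-1/2}(1,\dots,1)$ and its orthogonal part $y^\perp$. Since $\bE[|g_i|]=c_*$,
\[
\bar y=z_\nu+\lambda+\ep\bigl(\sqrt{1-\vartheta^2}\,\xi+\vartheta\xi'\bigr),\qquad\xi'=n^{-1/2}\sum_i(|g_i|-c_*).
\]
Here $\xi$ is standard normal, and $z_\nu$, $\xi$ and $(\lambda,\xi',y^\perp)$ are independent. We make three replacements.

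First, condition on everything except $\xi$ and replace the bracket by $\xi$. Since $\bE[|\xi'|]\leq1$, this costs at most $c\bar\vartheta_k$ in total variation.

Second, given $\lambda$, the vector $y^\perp$ is the projection of a vector with i.i.d.\ coordinates. Each coordinate is a centred normal variable of variance $\tau=1+\ep^2-\ep^2\vartheta^2$ plus the independent centred variable $F=\ep\vartheta(|g_i|-c_*)$. Its $\chi^2$-divergence from $N(0,\tau)$ is
\[
\bE[\exp(FF'/\tau)]-1\leq c(\ep\vartheta)^4,
\]
where $F'$ is an independent copy of $F$. Its squared Hellinger distance from $N(0,1+\ep^2)$ is therefore at most $c(\ep\vartheta)^4\leq cA_k^4n^{-2}$. At cost $cA_k^2n^{-1/2}$, we may thus take $y^\perp$ independent of $(z_\nu,\xi,\lambda)$.

Third, given $z_\nu$, replace $z_\nu+\lambda$ by $\lambda$. This costs at most $\bE[|z_\nu|]/A_k$. The resulting law is a product, which proves the claim.

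\underline{Step 4: All levels.} Choose $A_k$ and then $n_k$ so large that, in addition, \eqref{eq_TV} is at most $2^{-k-3}/(n_0\cdots n_{k-1})$. Let $z^k$ and $O^k$ collect the $z_\nu$ and $O_\nu$ of level $k$. The pairs $(z_\nu,O_\nu)$ of one level are independent. Also, $(z_o,O^0,\dots,O^{k-1})$ is a function of $z^k$ and of variables independent of $(z^k,O^k)$. By Step 3 and induction, the law of $(z_o,(O^0,\dots,O^k))$ is within distance $1/4$ of a product law with standard normal first factor, for every $k$.

Every event $E\in\sigma(O^0,\dots,O^k)$ therefore satisfies $\bP(E\,\triangle\,\{z_o>0\})\geq1/4$. So $z_o$ is not measurable with respect to $\sigma(O^k:k\geq0)$. The Brownian bridges are independent of all these variables. Hence $z_o$ is not $\cG_{1/2}$-measurable, and both assertions follow.
\end{proof}

\end{document}
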